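# Distribution Estimation without a Dominating Measure: The Classes That Admit Consistency in Total Variation and in Information Divergence

Claude

*Autonomous unpublished manuscript*

Abstract—**We ask which classes of probability distributions can be estimated consistently in total variation when no dominating measure is given. The answer depends on the measurability required of the estimator. For universally measurable estimators, assume that a medial limit exists, as it does under the continuum hypothesis. Then the smallest asymptotic error attainable throughout an analytic class equals the supremum, over priors, of the limiting error of the Bayes predictive distribution. Thus a class is estimable exactly when every prior on it has consistent predictive distributions. Similar criteria hold for information divergence. For Borel estimators we prove, with no additional axiom, that this criterion is false and that no criterion of its kind can replace it. Estimability is then a $\mathbf\Sigma^1_2$-complete property, in total variation and in both orders of information divergence. Finally, the mixtures of atomic and absolutely continuous distributions form the largest class that is estimable in total variation and invariant under smooth changes of coordinates.**

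Index Terms—**Consistent distribution estimation, total variation, information divergence, singular distributions, predictive distribution, medial limit, descriptive complexity.**

## I. Introduction

Let $X_1,X_2,\cdots$ be independent observations from an unknown distribution $\mu$ on an uncountable standard Borel space $\mathcal X$, such as $\mathbb R^d$. Write $X^n=(X_1,\cdots,X_n)$, and let $\mathcal M$ be the space of distributions on $\mathcal X$. A *rule of order* $n$ is a universally measurable map $K:\mathcal X^n\to\mathcal M$, that is, a map measurable for the completion of every probability measure. We also write $K$ for $K(X^n)$. An *estimator* $\mu_n^\star$ consists of one rule of each order. It is a *Borel estimator* if these rules are Borel.

Errors are measured by the total variation and the information divergence,

$$T(\mu,q)=\sup_A|\mu(A)-q(A)|,\qquad I(\mu,q)=\int\log\frac{d\mu}{dq}\,d\mu. \tag{1.1}$$

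Logarithms are natural, and $I(\mu,q)=\infty$ unless $\mu\ll q$. An estimator is consistent on a class $\mathcal C\subset\mathcal M$ if its error tends to zero at each $\mu\in\mathcal C$. No uniformity in $\mu$ is required. Classes are assumed to be analytic, which includes all Borel classes and all Borel-parametrized models.

Devroye and Györfi [6] proved, by drawing $\mu$ at random, that no estimator is consistent in total variation on all of $\mathcal M$. Barron, Györfi, and van der Meulen [2] then gave sufficient forms of prior knowledge. Total variation consistency is possible if a known measure dominates the nonatomic part of $\mu$. Consistency in information divergence is possible if $I(\mu,\nu)<\infty$ for a known $\nu$. Further conditions give consistency in the reversed order divergence $I(\mu_n^\star,\mu)$.

These conditions are not necessary. For instance, a density on an unknown line in the plane can be estimated, because two observations reveal the line. Our subject is the question that remains: exactly what must be known about $\mu$?

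A *prior on* $\mathcal C$ is a probability measure $\pi$ on $\mathcal M$ with $\pi(\mathcal C)=1$. We write $E_\pi$ when $\mu$ is drawn from $\pi$ before the sample is drawn from $\mu$. The *predictive distribution* is $\pi_n=E_\pi(\mu\mid X^n)$. Under a fixed prior, every rule agrees a.s. with a Borel rule, and we make this replacement without comment.

In Section II, we prove the identity

$$\min_{\{\mu_n^\star\}}\ \sup_{\mu\in\mathcal C}\ \limsup_{n\to\infty}E_\mu T(\mu,\mu_n^\star)
=\sup_\pi\ \lim_{n\to\infty}E_\pi T(\mu,\pi_n) \tag{1.2}$$

(Theorem 2). It says that the randomization method of [6] detects every obstacle to consistency. The minimum is attained by a histogram whose reference measure is built from the data (Theorem 1). We also show that, for classes invariant under smooth changes of coordinates, the condition of [2] with Lebesgue measure is necessary (Theorem 3).

In Section III, we obtain necessary and sufficient conditions for consistency in information divergence, both almost surely and in expectation (Theorem 4).

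The construction of estimators in Theorems 2 and 4 uses a medial limit (Definition 1). Mokobodzki showed that one exists under the continuum hypothesis [15]; see [16] for its use with nondominated models. Its existence cannot be proved from the usual axioms, ZFC [10]. All our other results are proved in ZFC. We do not decide whether Theorems 2 and 4 need the assumption, and we give no analogue of them for the reversed order divergence.

In Section IV, we turn to Borel estimators. We construct a class for which the right side of (1.2) is zero, although every Borel estimator has error one at some member. We then show that Borel estimability of its subclasses is $\mathbf\Sigma^1_2$-complete, under each of the three error criteria (Theorem 5). Hence no condition logically simpler than the definition can characterize it.

Earlier, Le Cam and Schwartz [12] characterized consistent estimability for parameters in a separable metric space. A nondominated class is not separable in total variation. Berti, Pratelli, and Rigo [3] proved that $T(\mu,\pi_n)\to0$ under the domination condition of [2], and gave a prior for which this fails. Identity (1.2) differs from the usual minimax theorem, and from nondominated testing dualities such as [11], because the limit is inside the supremum. For the class of all densities both sides of (1.2) vanish, while the minimax risk does not tend to zero. Nor does such an identity hold for general estimation problems: by Doob's theorem [7], every real Borel functional of $\mu$ is estimable under every prior.

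The closest antecedents of our arguments concern exact identification from one observation. Blackwell [4] showed that no Borel function identifies all limits in probability. Mauldin, Preiss, and von Weizsäcker [14] studied the gap between identification under each prior and simultaneous identification. Section IV builds on Blackwell's category argument, on the use of nondominating sets by Todorčević and Vidnyánszky [17], and on a theorem of Adams and Kechris [1]. For uniform learning of distributions, Lechner and Ben-David [13] have excluded characterizations by certain combinatorial dimensions.

## II. Consistency in Total Variation

All the notions above are preserved by Borel isomorphisms, so we may take $\mathcal X=\{0,1\}^{\mathbb N}$. Then $\mathcal M$ is compact and metrizable in the weak topology. Let $\mathcal P_\ell$ be the partition into the $2^\ell$ cylinders of length $\ell$, and let $\mu_n$ be the empirical measure. Standard facts of descriptive set theory are taken from [9].

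Denote by $S(\mu,q)$ the mass of the part of $\mu$ singular to $q$. Clearly,

$$S(\mu,\nu)\le S(\mu,q)\le T(\mu,q),\qquad\text{if } q\ll\nu. \tag{2.1}$$

Let $K_1,K_2,\cdots$ be any rules. Cut the sample into consecutive disjoint blocks and apply one rule to each block, using every rule infinitely often. Call the independent outputs $\nu_1,\nu_2,\cdots$, let $\nu_0$ be the fair coin measure, and put

$$\nu=\sum_{i\ge0}2^{-i-1}\nu_i .$$

Let $\nu^{(n)}$ be the part of this sum available at time $n$. With $\ell=\lfloor\frac14\log_2n\rfloor$ and $a_n=n^{-1/3}$, define

$$\mu_n^*(A)=\sum_{B\in\mathcal P_\ell}\frac{\mu_n(B)+a_n}{1+2^\ell a_n}\,
\frac{\nu^{(n)}(A\cap B)}{\nu^{(n)}(B)}. \tag{2.2}$$

This is a version of the modified histogram of [2] with a random reference measure. It is Borel if the $K_j$ are. A mixture of a learner's outputs also serves as a reference measure, for a different purpose, in [8].

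*Theorem 1:* For every $\mu$,

$$\lim_{n\to\infty}T(\mu,\mu_n^*)=S(\mu,\nu)\le\inf_j\operatorname{ess\,inf}S(\mu,K_j)\quad\text{a.s.}, \tag{2.3}$$

where the essential infimum is over samples from $\mu$.

*Remark 1:* Taking the $K_j$ to be the rules of a given estimator, we obtain a histogram that is asymptotically at least as good at every $\mu$. In particular, the same classes admit consistency in total variation in probability, in expectation, and almost surely.

*Proof of Theorem 1:* Put

$$\bar\mu_n(A)=\sum_{B\in\mathcal P_\ell}\mu(B)\frac{\nu^{(n)}(A\cap B)}{\nu^{(n)}(B)}.$$

By Hoeffding's inequality, $\mu(B)\le\mu_n(B)+a_n$ for all cells, except with probability at most $n^{1/4}\exp(-2n^{1/3})$. Outside this exceptional event, and hence a.s. for all large $n$,

$$\mu_n^*\ge(1+n^{-1/12})^{-1}\bar\mu_n. \tag{2.4}$$

Fix such a sample sequence. Let $f_\ell=\mu(B)/\nu(B)$ on each cell $B$, and let $g_n=d\nu^{(n)}/d\nu$. Then $d\bar\mu_n/d\nu\ge f_\ell g_n$ and $g_n\uparrow1$. By martingale convergence, $f_\ell$ tends $\nu$-a.e. to the density $f$ of the absolutely continuous part of $\mu$. Since $\mu_n^*\ll\nu$, dominated convergence gives

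$$T(\mu,\mu_n^*)=1-\int\min\Big(f,\frac{d\mu_n^*}{d\nu}\Big)d\nu\to1-\int f\,d\nu=S(\mu,\nu).$$

Finally, $S(\mu,\nu)\le\inf_iS(\mu,\nu_i)$, and the $\nu_i$ include infinitely many independent copies of each $K_j$. □

It remains to determine when suitable rules exist. A *mean* on a countable set $D$ is a positive linear functional $M$ on the bounded functions on $D$, with $M(1)=1$. We write $M_d\,h_d$ for its value at $(h_d)$, and $M(\Lambda)$ for its value at the indicator of $\Lambda$.

*Definition 1:* A mean is *medial* if, whenever the $h_d$ are uniformly bounded universally measurable functions on a standard Borel space, $M_d\,h_d$ is universally measurable and

$$\int M_d\,h_d\,dP=M_d\int h_d\,dP \tag{2.5}$$

for every probability measure $P$. A *medial limit* is a medial mean $m$ on $\mathbb N$ that vanishes on finite sets.

Finitely supported means are medial. If $M^1,M^2,\cdots$ are medial, then so is $m_rM^r$. If $M$ is medial and $M(\Lambda)>0$, then so is the conditioned mean $h\mapsto M(h1_\Lambda)/M(\Lambda)$.

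*Theorem 2:* Let $\mathcal C$ be a nonempty analytic class.

a) For every prior, the limit $\beta(\pi)=\lim_nE_\pi T(\mu,\pi_n)$ exists. Every estimator satisfies

$$\sup_{\mu\in\mathcal C}\limsup_{n\to\infty}E_\mu T(\mu,\mu_n^\star)\ge\sup_\pi\beta(\pi). \tag{2.6}$$

b) If a medial limit exists, there is an estimator of the form (2.2) such that, for every $\mu\in\mathcal C$,

$$\lim_{n\to\infty}T(\mu,\mu_n^*)\le\sup_\pi\beta(\pi)\quad\text{a.s.} \tag{2.7}$$

In that case (1.2) holds, and $\mathcal C$ admits a consistent estimator if and only if $\beta(\pi)=0$ for every prior on $\mathcal C$.

The proof rests on two lemmas, both of which assume a medial limit. The first yields either one prior or countably many means.

*Lemma 1:* Let $D_1,D_2,\cdots$ be disjoint countable sets. To each of their elements $d$ attach a level $\ell(d)\in\mathbb N$ and a Borel set $U_d\subset\mathcal M$. At least one of the following holds.

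i) There is a prior on $\mathcal C$ such that, for every $j$,

$$\lim_{r\to\infty}\sup\{\pi(U_d):d\in D_j,\ \ell(d)\ge r\}=0.$$

ii) There are countably many medial means, each defined on some $D_j$ and vanishing on $\{d:\ell(d)<r\}$ for all $r$, such that every $\mu\in\mathcal C$ satisfies $M\{d:\mu\in U_d\}>0$ for one of them.

*Proof:* Countably many Borel sets can be made clopen by refining a Polish topology, and every nonempty Polish space is a continuous image of $\Theta=\mathbb N^{\mathbb N}$. Hence there is a continuous map of $\Theta$ onto $\mathcal C$ under which all the $U_d$ have clopen preimages. We work on $\Theta$ and keep the names $U_d$.

For each coordinate $i$, add a family consisting of the sets $\{\theta:\theta_i\ge r\}$, $r\in\mathbb N$, the $r$th having level $r$. These families contribute nothing to ii), since each $\theta$ belongs to only finitely many sets of such a family. Now relist all the families, as disjoint copies, so that each occurs infinitely often. Put

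$$u_d=2^j1_{U_d},\qquad d\in D_j,$$

and fix an enumeration of $\bigcup_jD_j$.

For a finite sequence $p=(r_1,\cdots,r_k)$, let

$$D(p)=\bigcup_{j\le k}\{d\in D_j:\ell(d)\ge r_j\}.$$

Call $p$ *feasible* if some probability measure on $\Theta$ gives $u_d$ an integral at most one for every $d\in D(p)$ that is among the first $k$ elements of the enumeration. The feasible sequences form a tree containing the empty sequence.

Suppose first that this tree has an infinite branch $(r_j)$, and choose a witnessing measure $P_k$ for each length $k$. For each $d\in D_j$ with $\ell(d)\ge r_j$, we have $P_k(U_d)\le2^{-j}$ for all large $k$. The added families show that the laws of each coordinate are tight, so $(P_k)$ is tight. Since the $U_d$ are clopen, a weak limit point satisfies all these inequalities. Every family occurs with arbitrarily large $j$, and i) follows.

Suppose next that the tree has no infinite branch. Call a subset of $\Theta$ *covered* if the conclusion of ii) holds on it. A countable union of covered sets is covered. Assume, for a contradiction, that $\Theta$ is not covered. We claim that for every $p$ there are a medial mean $M^p$ on $D(p)$ and a covered set $N_p$ with

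$$M^p_d\,u_d(\theta)\ge1,\qquad\theta\notin N_p. \tag{2.8}$$

If $p$ is infeasible, finitely many functions $u_d$ are involved, and each has two values. The minimax theorem for finite games gives a convex combination of them that is at least one everywhere. This proves (2.8) with $N_p=\varnothing$.

For feasible $p$, of length $k$, we use induction on the well-founded tree. Thus (2.8) is known for every extension $(p,r)$. Set

$$M=m_rM^{(p,r)}.$$

This is a medial mean on $D(p)\cup D_{k+1}$, where the $u_d$ are bounded by $2^{k+1}$. It vanishes on $\{d\in D_{k+1}:\ell(d)<r\}$ for every $r$. Therefore

$$N'=\{\theta:M\{d\in D_{k+1}:\theta\in U_d\}>0\}$$

is either empty or covered by $M$ conditioned on $D_{k+1}$. Outside the covered set $N_p=N'\cup\bigcup_rN_{(p,r)}$, we have

$$M_d\big(u_d(\theta)1_{D(p)}(d)\big)=M_d\,u_d(\theta)\ge1.$$

Since $N_p\ne\Theta$, this forces $M(D(p))>0$. Conditioning $M$ on $D(p)$ proves the claim.

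For the empty sequence, however, $D(p)$ is empty and carries no mean. This contradiction proves ii). □

Call a loss $L(\mu,q)$ *regular* if it is the increasing limit of nonnegative losses $L_\ell$, where $L_\ell$ is a continuous function of the two vectors of cell probabilities on $\mathcal P_\ell$ and is convex in the second. Total variation is regular.

*Lemma 2:* Let $L$ be regular, and let $(n_j,b_j)$, $j\ge1$, be pairs of sample sizes and real numbers. At least one of the following holds.

i) There is a prior on $\mathcal C$ such that, for each $j$ and each Borel rule $K$ of order $n_j$, we have $E_\mu L(\mu,K)\ge b_j$ for $\pi$-almost every $\mu$.

ii) There is a countable family of rules with the following property. For every $\mu\in\mathcal C$, there are a member $K$, a constant $c>0$, an index $j$, and a rule $K'$ of the same order as $K$, such that

$$cK'\le K,\qquad E_\mu L(\mu,K')\le b_j. \tag{2.9}$$

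*Proof:* Consider the rules of order $n_j$ that are constant on the cells of a finite clopen partition and take values in a fixed countable dense subset of $\mathcal M$. There are countably many. Under any law of the sample, they approximate every Borel rule in probability. Let $D_j$ consist of the pairs $d=(\ell,K_d)$, with $K_d$ such a rule and $\ell(d)=\ell$. Apply Lemma 1 to

$$U_d=\{\mu:E_\mu L_\ell(\mu,K_d)<b_j\}.$$

Suppose that it gives a prior, and that a Borel rule $K$ of order $n_j$ has $\pi\{\mu:E_\mu L(\mu,K)<b_j\}=\delta>0$. Each $L_\ell$ is bounded and uniformly continuous. Approximating $K$ in probability therefore approximates $E_\mu L_\ell(\mu,K)$ in $L_1(\pi)$. Thus at every level some $d\in D_j$ has $\pi(U_d)>\delta/2$, a contradiction. Hence i) holds.

Suppose instead that it gives means. For each of them, define

$$K_M(x)(B)=M_d\,K_d(x)(B),\qquad B\text{ clopen}.$$

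A finitely additive probability on the clopen sets extends to a distribution, by compactness. Since $M$ is medial, $K_M$ is a rule.

Given $\mu$, choose a mean $M$, on $D_j$ say, with $c=M\{d:\mu\in U_d\}>0$. Let $M'$ be $M$ conditioned on this set. Then $cK_{M'}\le K_M$. For each $r$, Jensen's inequality and (2.5) give

$$E_\mu L_r(\mu,K_{M'})\le M'_d\,E_\mu L_r(\mu,K_d)\le b_j,$$

because $M'$ gives mass one to $\{d:\mu\in U_d,\ \ell(d)\ge r\}$. Letting $r\to\infty$ proves (2.9). □

*Proof of Theorem 2:* a) We show that

$$\lim_{n\to\infty}E_\pi T(\mu,\pi_n)=\inf_KE_\pi T(\mu,K), \tag{2.10}$$

the infimum being over rules of all orders. Fix a Borel rule $K$ of order $k$. Let $h(\mu,X^k,y)\in[0,1]$ be a jointly measurable density of $\mu\wedge K$ with respect to $K$. Draw an auxiliary point $Y$ from $K(X^k)$, conditionally independently of everything else. For $n\ge k$, let $h_n=E_\pi(h\mid X^n,Y)$, which is the posterior average of $h$.

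Then $\mu\ge h\,K$ and $\pi_n\ge h_nK$ as measures. Since $\mu$ is a.s. determined by the infinite sample, $h_n\to h$ in mean. Consequently,

$$E_\pi T(\mu,\pi_n)\le1-E_\pi\min(h,h_n)\to1-E_\pi h=E_\pi T(\mu,K).$$

As $\pi_n$ is itself a rule, (2.10) follows. Fatou's lemma now gives

$$\beta(\pi)\le\limsup_nE_\pi T(\mu,\mu_n^\star)\le\int\limsup_nE_\mu T(\mu,\mu_n^\star)\,\pi(d\mu),$$

which proves (2.6).

b) Take a rational $b>\sup_\pi\beta(\pi)$, and apply Lemma 2 with $L=T$ and $(n_j,b_j)=(j,b)$. Alternative i) would give $\beta(\pi)\ge b$. Thus ii) holds. By (2.1), for each $\mu\in\mathcal C$ some rule of the family satisfies $E_\mu S(\mu,K)\le b$. Pool these families over all such $b$ and apply Theorem 1. □

We next solve the problem explicitly when the prior knowledge does not depend on a coordinate system. For a distribution $\mu$ on $\mathbb R^d$, let $\sigma(\mu)$ be the mass of its continuous singular part.

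*Theorem 3:* There is a Borel estimator with $\lim_nT(\mu,\mu_n^*)\le\sigma(\mu)$ a.s. for every $\mu$ on $\mathbb R^d$. Conversely, for every $\mu_0$ and every estimator, there is a $C^\infty$ diffeomorphism $\varphi$ such that $\mu=\mu_0\circ\varphi^{-1}$ satisfies

$$\inf_nT(\mu,\mu_n^\star)\ge\sigma(\mu_0)\quad\text{a.s.} \tag{2.11}$$

Hence a class invariant under diffeomorphisms is estimable in total variation if and only if none of its members has a continuous singular part.

*Proof:* For the first assertion, use Theorem 1 with a constant Gaussian rule and the rule $x\mapsto\delta_x$. The resulting $\nu$ dominates Lebesgue measure and a.s. charges every atom of $\mu$.

For the converse, assume $\sigma=\sigma(\mu_0)>0$. Enumerate the rational open balls, and let $\psi_j\ge0$ be smooth and positive exactly on the $j$th. Let the $\xi_j$ be independent and uniform on the unit ball, and put

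$$\varphi(x)=x+\sum_jc_j\psi_j(x)\xi_j.$$

Choose $c_j>0$ so small that the series is always smooth, with Lipschitz constant at most $1/2$. Then $\varphi$ is a diffeomorphism. Write $X_i=\varphi(Z_i)$, with the $Z_i$ drawn from $\mu_0$. Draw $Z$ independently from the normalized continuous singular part of $\mu_0$.

Let $N(X^n)$ be the set where the upper dyadic derivative of $\mu_n^\star$ is infinite. It is jointly measurable, is Lebesgue null, and carries the singular part of $\mu_n^\star$. Almost surely $Z\notin\{Z_1,\cdots,Z_n\}$, so some $\psi_j$ is positive at $Z$ and zero at every $Z_i$. Condition on these points and on all the coefficients except $\xi_j$. Then $X^n$ is fixed, while $\varphi(Z)$ is uniform on a ball. Hence $\varphi(Z)\notin N(X^n)$ a.s.

Let $F$ be a Lebesgue null Borel set carrying the law of $Z$. Almost surely, $\varphi(F)\setminus N(X^n)$ has $\mu$-measure at least $\sigma$ and $\mu_n^\star$-measure zero. By Fubini's theorem, (2.11) holds for almost every $\varphi$. □

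## III. Consistency in Information Divergence

Here the predictive distribution takes the place of the known measure in the condition $I(\mu,\nu)<\infty$ of [2].

*Theorem 4:* Let $\mathcal C$ be a nonempty analytic class, and assume that a medial limit exists.

a) Some estimator satisfies $I(\mu,\mu_n^\star)\to0$ a.s. for every $\mu\in\mathcal C$ if and only if, under every prior on $\mathcal C$,

$$\inf_nI(\mu,\pi_n)<\infty\quad\text{a.s.} \tag{3.1}$$

b) Some estimator satisfies $E_\mu I(\mu,\mu_n^\star)\to0$ for every $\mu\in\mathcal C$ if and only if, for every prior on $\mathcal C$,

$$\inf_nE_\mu I(\mu,\pi_n)<\infty\quad\text{for $\pi$-almost every }\mu. \tag{3.2}$$

The necessity of these conditions does not use a medial limit.

*Proof:* We use two standard facts. The mean of a random $\mu$ minimizes $EI(\mu,q)$ over $q$. Also,

$$I(\mu,q)\le I(\mu,q')+\log(1/c),\qquad\text{if }q\ge cq'. \tag{3.3}$$

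*Necessity.* Let $\Pi_n$ be the posterior. For a), fix $X^n$ and let $A=\{\mu:I(\mu,\mu_n^\star)\le1\}$. If $\Pi_n(A)>0$, let $q$ be the mean of $\Pi_n(\cdot\mid A)$. Then $I(\mu,q)<\infty$ for $\Pi_n$-almost every $\mu\in A$, and $\pi_n\ge\Pi_n(A)q$. Hence $I(\mu,\pi_n)<\infty$ a.s. on the event $I(\mu,\mu_n^\star)\le1$. The union of these events has probability one.

For b), let $A=\{\mu:E_\mu I(\mu,\mu_n^\star)\le1\}$ and suppose $\pi(A)>0$. The predictive distribution $\pi_n'$ of the prior $\pi'=\pi(\cdot\mid A)$ has Bayes risk at most one under $\pi'$. Since $\pi_n\ge\Pi_n(A)\pi_n'$,

$$E_{\pi'}I(\mu,\pi_n)\le1+\frac{E_\pi[\Pi_n(A)\log(1/\Pi_n(A))]}{\pi(A)}<\infty.$$

As $n$ varies, these sets $A$ cover $\pi$-almost all of $\mathcal C$.

*Sufficiency.* Let $I_\ell$ denote the divergence restricted to $\mathcal P_\ell$, and put

$$L_\ell(\mu,q)=I_\ell\big(\mu,(1-1/\ell)q+\mu/\ell\big).$$

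These functions are continuous and convex in $q$. By convexity and refinement they increase to $I$, so $I$ is regular. The loss $1-e^{-I}$ is regular too, because $e^{-L_\ell}$ is a weighted geometric mean of affine functions of $q$ and is therefore concave.

For a), apply Lemma 2 to $1-e^{-I}$, with all pairs $(n,b)$ such that $b<1$ is rational. For b), apply it to $I$, with all pairs of positive integers. Taking $K=\pi_n$ shows that alternative i) contradicts (3.1) or (3.2), respectively. By (3.3), we obtain countably many rules such that every $\mu\in\mathcal C$ satisfies, for one of them,

$$P_\mu\{I(\mu,K)<\infty\}>0\ \text{ in case a)},\qquad E_\mu I(\mu,K)<\infty\ \text{ in case b)}.$$

Form (2.2) from these rules. In both cases, a.s. some $I(\mu,\nu_i)$ is finite. Once block $i$ is complete,

$$J_n=\int\log\frac{d\mu}{d\nu^{(n)}}\,d\mu\le I(\mu,\nu_i)+(i+1)\log2. \tag{3.4}$$

Since $\nu^{(n)}\uparrow\nu$, it follows that $J_n\downarrow I(\mu,\nu)<\infty$. Therefore

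$$I(\mu,\bar\mu_n)=J_n-\sum_{B\in\mathcal P_\ell}\mu(B)\log\frac{\mu(B)}{\nu^{(n)}(B)}
\le J_n-I_\ell(\mu,\nu)\to0\quad\text{a.s.}$$

Together with (2.4) and (3.3), this proves a).

In case b), the bound (3.4) is integrable for a fixed $i$, so $E_\mu I(\mu,\bar\mu_n)\to0$ by dominated convergence. The inequality $\mu_n^*\ge(a_n/2)\bar\mu_n$ holds even when (2.4) fails. Hence

$$E_\mu I(\mu,\mu_n^*)\le E_\mu I(\mu,\bar\mu_n)+n^{-1/12}+n^{1/4}e^{-2n^{1/3}}\log(2/a_n)\to0. \qquad\square$$

## IV. Consistency of Borel Estimators under the Three Criteria

A subset of a Polish space is $\mathbf\Sigma^1_2$ if it is a projection of a coanalytic set. It is $\mathbf\Sigma^1_2$-*complete* if, in addition, every $\mathbf\Sigma^1_2$ set is its preimage under a Borel map. The complement of a complete set is not $\mathbf\Sigma^1_2$.

Closed subsets of $\mathbb N^{\mathbb N}\times\mathbb N^{\mathbb N}$ are coded by trees $\tau$ on $\mathbb N\times\mathbb N$, and we write $[\tau]$ for the set of infinite branches. A *full Borel uniformization* of $\tau$ is a Borel map $z\mapsto g_z$ with $(z,g_z)\in[\tau]$ for every $z\in\mathbb N^{\mathbb N}$.

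*Lemma (Adams and Kechris [1]):* The set of trees that have a full Borel uniformization is $\mathbf\Sigma^1_2$-complete.

*Theorem 5:* There are a Borel class $\mathcal C_*$ and subclasses $\mathcal C_\tau$, with $\{(\tau,\mu):\mu\in\mathcal C_\tau\}$ Borel and $\mathcal C_\varnothing=\mathcal C_*$, that have the following properties.

a) Under every prior on $\mathcal C_*$, $\pi_n=\mu$ a.s. for all $n\ge1$.

b) If $\tau$ has a full Borel uniformization, there is a Borel rule with $K(X_1)=\mu$ a.s. for every $\mu\in\mathcal C_\tau$.

c) Otherwise, for every Borel estimator there is a $\mu\in\mathcal C_\tau$ such that

$$T(\mu,\mu_n^\star)=1,\qquad I(\mu,\mu_n^\star)=I(\mu_n^\star,\mu)=\infty,\qquad\text{for all }n,\text{ a.s.} \tag{4.1}$$

Consequently, the set of $\tau$ for which $\mathcal C_\tau$ has a consistent Borel estimator is $\mathbf\Sigma^1_2$-complete. This holds for each of the three error criteria, whether convergence is almost sure, in probability, or in expectation.

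*Remark 2:* Impossibility is usually characterized by the existence of an obstruction, such as a prior in Theorem 2 or an infinite tree in [5]. Suppose that obstructions are coded by real numbers, and that being an obstruction for a given class is an analytic or coanalytic relation. Then the classes having an obstruction form a $\mathbf\Sigma^1_2$ set. By Theorem 5, no such notion characterizes the failure of Borel estimability. In view of b), the same conclusion holds for uniform consistency.

*Remark 3:* If a medial limit exists, Theorems 2 and 4 give consistent universally measurable estimators on $\mathcal C_*$. By c), no Borel estimator has this property.

*Proof of Theorem 5:* In the construction, each observation contains guesses at the parameter, which become correct in probability at an unknown speed. It also contains a random test that can check a few guesses. Thus it is enough to read the guesses late enough infinitely often. We show that any successful Borel estimator yields a bound on how late this is.

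*Step 1: The classes.* Put $\mathcal Z=\mathcal Y=\mathbb N^{\mathbb N}$, and let $\mathcal W$ be the compact space of sequences of subsets of $\mathbb N$. We take $\mathcal X=\mathcal Z\times\mathcal Y\times\mathcal W$. Let $Q$ be the law of independent random sets $R_1,R_2,\cdots$, where each integer belongs to $R_t$ independently with probability $2^{-t}$.

A parameter is a sequence $\theta=(e_1,\Gamma_1,e_2,\Gamma_2,\cdots)$. Here $e_t\in\mathbb N$, and $\Gamma_t$ is a list of $t^3$ finite words over $\mathbb N$ of a common positive length. Fix an injective coding of the finite initial segments of such sequences by integers, and let $m_t$ be the code of

$$(e_1,\Gamma_1,\cdots,e_{t-1},\Gamma_{t-1},e_t).$$

We require that, at each position, at most $t$ words of $\Gamma_t$ have a symbol different from $m_t$. The parameters form a closed subset of a product of countable discrete spaces.

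Let $Y\in\mathcal Y$ be the concatenation of words drawn independently and uniformly from $\Gamma_1,\Gamma_2,\cdots$. Denote by $\rho_t=\rho_t(\theta)\ge t$ the position at which the $t$th word begins. With $(R_t)$ independent of $Y$, put

$$W_t=R_t\cup\{m_t\}.$$

Let $\mu_{z,\theta}$ be the law of $(z,Y,W)$, and let $\mathcal C_*$ consist of all these laws. Let $\mathcal C_\tau$ consist of those for which

$$\text{every } g\text{ with }(z,g)\in[\tau]\text{ satisfies }g(t)>\rho_t(\theta)\text{ infinitely often.} \tag{4.2}$$

Condition (4.2) fails exactly when, for some integer $c$, there is a branch $(z,g)$ with $g(t)\le\max(\rho_t,c)$ for all $t$. For fixed $c$, this is a closed condition on $(\tau,z,\theta)$, by König's lemma. The map $(z,\theta)\mapsto\mu_{z,\theta}$ is Borel, and Step 2 shows that it is injective. The Borel assertions of the theorem then follow from the Lusin–Souslin theorem.

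*Step 2: Recovering the parameter.* Let $g\in\mathbb N^{\mathbb N}$ be given. For $t'\ge t$, the code $m_{t'}$ determines $m_t$. Extract a guess $\hat m_t$ from the symbol $Y_{g(t)}$ in this way, using a default value if extraction is impossible. Accept the guess if $\hat m_t\in W_t$. By independence,

$$P\{\hat m_t\ne m_t,\ \hat m_t\in W_t\}\le2^{-t}.$$

If $g(t)\ge\rho_t$, the requirement on the lists gives $P\{\hat m_t\ne m_t\}\le t^{-2}$. A correct guess is always accepted.

Suppose that $g(t)\ge\rho_t$ infinitely often. By the Borel–Cantelli lemma, a.s. infinitely many guesses are accepted, and all but finitely many accepted guesses are correct. Thus $\theta$ is recovered by a Borel function of $(g,Y,W)$. One $g$ serves for any two given parameters, so the parametrization is injective.

For a), choose $g(t)$ with $\pi\{\rho_t>g(t)\}\le2^{-t}$. Then $\mu$ is a.s. a function of $X_1$. For b), read $z$ from $X_1$, take $g=g_z$, and use (4.2).

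To prove c), we establish the following statement in Steps 3–5.

*Claim:* For every Borel estimator there is a Borel map $z\mapsto f_z\in\mathbb N^{\mathbb N}$ such that, for each $z$, some $\theta$ with $\rho_t(\theta)\le f_z(t)$ for all $t$ makes $\mu_{z,\theta}$ satisfy (4.1).

*Step 3: Sets that the estimator misses.* Fix $n$, and write a sample as $(z,\mathbf y,\mathbf w)$, with $\mathbf y\in\mathcal Y^n$ and $\mathbf w\in\mathcal W^n$. Let $\kappa(z,\mathbf y,\mathbf w)$ be the $\mathcal Y$-marginal of the estimate, and put

$$q_{z,\mathbf y}=\int\kappa(z,\mathbf y,\mathbf w)\,Q^n(d\mathbf w).$$

Take a dense sequence $(v_i)$ in $\mathcal Y$. Among the cylinders around $v_i$, with the point $v_i$ deleted, let $V_{i,r}$ be the largest whose $q_{z,\mathbf y}$-measure is at most $2^{-i-r}$. Then

$$H_{z,\mathbf y}=\bigcap_r\bigcup_iV_{i,r}$$

is comeager and $q_{z,\mathbf y}$-null, and it is jointly Borel in its arguments. Hence

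$$N_{z,\mathbf y}=\{\mathbf w:\kappa(z,\mathbf y,\mathbf w)(H_{z,\mathbf y})>0\}$$

is $Q^n$-null. Lemma 3 in the Appendix provides clopen sets $C_t(z,\mathbf y)\subset\mathcal W^n$, depending on $(z,\mathbf y)$ in a Borel way, such that

$$Q^n(C_t(z,\mathbf y))\le2^{-t^3},\qquad N_{z,\mathbf y}\subset\limsup_tC_t(z,\mathbf y). \tag{4.3}$$

By the Kuratowski–Ulam theorem, $\{(\mathbf y,y):y\in H_{z,\mathbf y}\}$ is comeager in $\mathcal Y^{n+1}$.

Call a product of cylinders a *box*. Lemma 4 in the Appendix, applied for each $n$, designates certain boxes in $\mathcal Y^n$ as *$t$-good for $z$*, by a condition that is Borel in $z$. Let $G_{n,z}$ be the set of points that lie in a $t$-good box for infinitely many $t$. The lemma gives three properties.

1) Every box contains a $t$-good box, and subboxes of $t$-good boxes are $t$-good.

2) On the intersection of $G_{n,z}$ with a $t$-good box, $C_t(z,\cdot)$ is constant.

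3) If $(\mathbf y,y)\in G_{n+1,z}$, then $y\in H_{z,\mathbf y}$.

*Step 4: A random parameter.* Fix $z$. Draw the $e_t$ independently, with $e_t$ uniform on $\{1,\cdots,2^{t^2+2t}\}$. We construct $\Gamma_t$ deterministically from $z,e_1,\cdots,e_t$.

Begin with $t^3$ words, each consisting of the single symbol $m_t$. Run through all $n\le t$, all $n$-tuples of distinct indices in the list, and all $n$-tuples of prefixes obtainable from $\Gamma_1,\cdots,\Gamma_{t-1}$. In each of these finitely many cases, the prefixes followed by the selected words determine a box. By 1), we can extend the selected words, by equal lengths, so that this box becomes $t$-good. Use the first such extension in a fixed enumeration, and pad all the other words with $m_t$.

At each position at most $t$ words differ from $m_t$, as required. Later extensions preserve goodness. All choices are Borel in $z$. Hence the maximum $f_z(t)$ of $\rho_t$, over the finitely many values of $e_1,\cdots,e_{t-1}$, is Borel in $z$.

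*Step 5: Failure of the estimator.* Draw $\theta$ as in Step 4, and then draw $n$ observations $(z,\mathbf Y,\mathbf W)$ from $\mu_{z,\theta}$. Let $u_t$ be the box determined by the first $t$ words of the $n$ observations. For $t\ge n$, the indices drawn from $\Gamma_t$ are distinct except with probability at most $n^2/t^3$. When they are distinct, $u_t$ is $t$-good. Hence, a.s., $u_t$ is $t$-good for all large $t$, and $\mathbf Y\in G_{n,z}$. Applying this to $n+1$ observations and using 3), we get

$$\mu_{z,\theta}(\mathcal Z\times H_{z,\mathbf Y}\times\mathcal W)=1\quad\text{a.s.} \tag{4.4}$$

If $u_t$ is $t$-good and meets $G_{n,z}$, let $\tilde C_t$ be the constant value given by 2). Otherwise let $\tilde C_t$ be empty. Almost surely, $\tilde C_t=C_t(z,\mathbf Y)$ for all large $t$. The set $\tilde C_t$ is determined by $e_1,\cdots,e_t$ and the indices drawn from the first $t$ lists. Condition on these variables, with $t\ge n$.

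The law of $R_j\cup\{m_j\}$ has density $2^j1_{\{m_j\in R_j\}}$ with respect to the law of $R_j$. Thus the first $t$ levels of $\mathbf W$ have density at most $2^{nt^2}$ with respect to their law under $Q^n$.

Now consider a level $j>t$. Given also $e_{t+1},\cdots,e_{j-1}$ and the earlier levels of $\mathbf W$, the code $m_j$ is uniform on $2^{j^2+2j}$ distinct integers. The likelihood ratio of the $n$ sets at level $j$ is an average of that many variables. Under $Q^n$, these are independent, with mean one and variance at most $2^{jn}\le2^{j^2}$. The likelihood ratio therefore has variance at most $2^{-2j}$. So this level is conditionally within total variation $2^{-j}$ of its law under $Q^n$.

The clopen set $\tilde C_t$ involves finitely many levels. Replace those above $t$ by independent levels drawn under $Q^n$, starting with the highest. The total cost is at most $\sum_{j>t}2^{-j}$, and (4.3) gives

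$$P\{\mathbf W\in\tilde C_t\}\le2^{nt^2-t^3}+2^{-t}.$$

This is summable in $t$. By the Borel–Cantelli lemma and (4.3), $\mathbf W\notin N_{z,\mathbf Y}$ a.s. Thus the estimate gives mass zero to the set in (4.4), and is singular to $\mu_{z,\theta}$. This holds a.s. for all $n$, so Fubini's theorem supplies a fixed $\theta$ as in the Claim.

*Step 6: Conclusion.* Suppose that, for some Borel estimator, (4.1) holds at no member of $\mathcal C_\tau$. For every $z$, the parameter supplied by the Claim must then violate (4.2). Hence, for some integer $c$, there is a branch $(z,g)\in[\tau]$ with $g(t)\le\max(f_z(t),c)$ for all $t$.

Choose the least such $c$, and then the lexicographically least such $g$. By König's lemma, the existence of a bounded branch extending a given finite sequence is a Borel condition on $z$. Our choice is therefore a full Borel uniformization of $\tau$. This proves c). The last assertion of the theorem follows from b), c), and the lemma of Adams and Kechris. □

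## Appendix

The two lemmas below are parametrized forms of outer regularity and of the Baire property. They are standard, and we include proofs for the exact forms used. In both, $\mathcal Z$ is any standard Borel space.

*Lemma 3:* Let $P$ be a probability measure on a Cantor space $\mathcal V$, let $N\subset\mathcal Z\times\mathcal V$ be Borel with $P$-null sections, and let $\delta_t>0$. There are clopen sets $C_t(z)$, depending on $z$ in a Borel way, with $P(C_t(z))\le\delta_t$ and $N_z\subset\limsup_tC_t(z)$.

*Proof:* Consider the Borel sets $B$ such that, for every $\epsilon>0$, there are Borel choices of clopen sets $F_i(z)$ that cover $B_z$ and satisfy $P(\bigcup_iF_i(z)\setminus B_z)\le\epsilon$. This family contains the algebra generated by products of Borel sets with clopen sets, and it is closed under countable unions. If $B^k\downarrow B$, we may use the cover of $B^k$ with tolerance $\epsilon/2$, for the first $k=k(z)$ with $P(B^k_z\setminus B_z)\le\epsilon/2$. By the monotone class theorem, the family contains all Borel sets.

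Apply this to $N$ with $\epsilon=2^{-r}$, $r\ge1$. Make each cover disjoint, and merge the covers into one sequence $F_i(z)$. Then $\sum_iP(F_i(z))\le1$ and $N_z\subset\limsup_iF_i(z)$. Let $i_t(z)$ be the first index exceeding $i_{t-1}(z)$ from which the tail of the series is at most $\delta_t$. Take $C_t(z)$ to be the union of the $F_i(z)$ with $i_t\le i<i_{t+1}$. □

*Lemma 4:* Let $H\subset\mathcal Z\times\mathcal Y^n$ be Borel with comeager sections, and let $C_1,C_2,\cdots$ be Borel maps from $\mathcal Z\times\mathcal Y^n$ to a countable set. Boxes can be designated $t$-good for $z$, by a condition Borel in $z$, so that the following hold.

a) Every box contains a $t$-good box, and subboxes of $t$-good boxes are $t$-good.

b) Let $G_z$ be the set of points lying in $t$-good boxes for infinitely many $t$. Then $G_z\subset H_z$, and $C_t(z,\cdot)$ is constant on $G_z\cap u$ for every $t$-good box $u$.

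*Proof:* Call a set *simple* if it is a countable union of products $E\times u$, with $E$ Borel and $u$ a box. Finite intersections of simple sets are simple.

Every Borel set $B$ agrees with a simple set $U(B)$ on a countable intersection of simple sets with dense sections. Indeed, this is true for products and passes to countable unions. To pass to complements, write $U(B)=\bigcup_iE_i\times u_i$ and put

$$U'=\bigcup_u\Big(\mathcal Z\setminus\bigcup_{i:\,u_i\cap u\ne\varnothing}E_i\Big)\times u.$$

Then $U'$ is simple and disjoint from $U(B)$, and $U(B)\cup U'$ has dense sections.

Apply this to $H$ and to all the sets $\{C_t=C\}$. List as $O_1,O_2,\cdots$ all the simple sets with dense sections that arise, together with $U(H)$, whose sections are dense by the Baire category theorem. For each $t$ and $C$, fix a representation of

$$O_1\cap\cdots\cap O_t\cap U(\{C_t=C\}) \tag{A.1}$$

as a countable union of products $E\times v$. Declare $u$ to be $t$-good for $z$ if $z\in E$ and $u\subset v$ for one of these products, for some $C$.

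The union of (A.1) over $C$ contains $\bigcap_iO_i$, so it has dense sections. This proves a). If $y\in G_z$, then $(z,y)\in\bigcap_iO_i$, where all the Borel sets considered agree with their simple approximations. This proves b). □
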